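# Quasi-Periodic Barrier Certificates and the Limits of Interpolation and $k$-Induction for Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation-inspired and $k$-inductive barrier certificates assign finitely many functions to the time steps of a stochastic system in an eventually periodic pattern. We ask what this pattern loses compared with choosing a new function from the same template at every step. We consider compact state sets, transition operators that preserve continuity, and finite-dimensional linear templates of continuous functions containing the constants. Certificates are compared in a common one-step form.

Eventual periodicity can lose the entire safety guarantee, but finitely many irrational rotations recover it. Every uniformly bounded time-varying certificate is matched, in the same template and with arbitrarily small loss, by a finite prefix followed by a trigonometric polynomial in time. Its frequencies are generated by the unimodular eigenvalues of a matrix pencil. These eigenvalues also determine one period that, with long enough prefixes, is as good as all others. For semi-algebraic data with rational coefficients and a given bound on the functions, the optimum over all prefix lengths and periods is computable to any accuracy. Without that bound, it is not.

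## 1. Introduction

A barrier certificate bounds the probability that a stochastic system ever reaches an unsafe set. It is a nonnegative supermartingale that is small on the initial states and at least one on the unsafe states [3, 4]. In practice, it is sought within a template, such as the polynomials of a given degree.

Oumer, Murali, and Zamani [1] enlarge this search while keeping the template. Their interpolation-inspired barrier certificates (IBCs) use separate functions for the first $\ell$ steps. Their $k$-inductive barrier certificates ($k$-BCs), which extend [2], use one function for each residue of time modulo $k$. Their $k$-IBCs combine the two. The search increases $\ell$ and $k$ up to limits chosen by the user.

All of these patterns are eventually periodic, so we ask the following question. *If a template proves safety when a new function may be chosen at every step, does it prove safety with a finite description, and do a prefix and a period suffice?* The question is a quantitative counterpart of the termination of interpolation for finite-state systems [5].

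Compactness alone does not answer it. A bounded sequence of functions nearly repeats, but closing it into a cycle creates an error that is paid infinitely often. There is generally no uniform slack to absorb this error, since every supermartingale inequality is tight at an equilibrium. We show that the cycle sometimes cannot be closed, and that a rotation of a torus can always take its place.

**Contributions.** We assume a compact state set, a transition operator that preserves continuity, and an $m$-dimensional linear template of continuous functions containing the constants.

1. We identify at most $m$ points of the unit circle, called resonances. Every bounded time-varying certificate is matched, with arbitrarily small loss, by an eventually quasi-periodic one whose frequencies are products of resonances (Theorem 1).
2. We obtain an integer $k^*$ such that the periods $k$ and $\gcd(k,k^*)$ give the same optimum as $\ell\to\infty$ (Theorem 2). For dynamics affine in the state and polynomials of a fixed degree, $k$-induction can therefore improve on arbitrarily long interpolation only if the transition operator has a nontrivial root of unity as an eigenvalue.
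3. For rational semi-algebraic data and a given bound on the functions, we compute a prefix length and a period that are optimal within any prescribed error (Theorem 3).
4. We show that $\lfloor m/2\rfloor$ independent frequencies can be necessary, and that the bound on the functions cannot be dropped from Theorem 1 or Theorem 3.

Two conventions matter. First, we evaluate an IBC by applying Ville's inequality once, which is at least as sharp as the union bound in [1]. Second, our periodic certificates use one-step inequalities. The $k$-step inequalities of [1] reduce to these within the same polynomial template when the dynamics are affine in the state, and within a larger template in general (Lemma 1).

**Related works.** Lewis, Soudjani, and Zuliani [6] use time-varying $k$-inductive certificates. Mazouz, Laurenti, and Lahijanian [7] develop finite-horizon time-varying certificates, point out the conservatism of the union bound in [1], and compare the two methods numerically. We determine what such certificates converge to as the horizon grows, when their template and bound stay fixed. The converse theorems of Xue [8, 9] address a different question, since they allow arbitrary functions or arbitrarily large degrees.

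The closest analogue we know is due to Farhood and Dullerud [10], who give finite, necessary and sufficient matrix inequalities for the stability and performance of eventually periodic linear systems. Their inequalities are strict, whereas the obstruction here comes from tight ones.

Our proof uses three classical ideas. These are the Smith-form splitting of a linear behavior into autonomous and controllable parts [11], Bochner–Fejér averaging [12], and the set on which all stationary solutions are tight, which resembles the von Neumann facet of turnpike theory [13]. The undecidability example uses a standard piecewise-affine simulation [16] and is in the spirit of [17].

**Organization.** Section 2 puts the certificates in a common form. Section 3 proves the structural results, and Section 4 derives the stopping rule. Section 5 contains the examples that establish sharpness.

## 2. Preliminaries

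We write $\mathbb N=\{0,1,\dots\}$ and give spaces of continuous functions the supremum norm. A sequence in a finite-dimensional real vector space is *trigonometric* if it is a finite sum $q_t=\sum_\lambda\lambda^tc_\lambda$, where $|\lambda|=1$ and the $c_\lambda$ are complex vectors. The $\lambda$ with $c_\lambda\ne0$ are its *frequencies*. By the pigeonhole principle, such a sequence is *recurrent*: $\sup_t\|q_{t+n}-q_t\|$ is arbitrarily small for suitable arbitrarily large $n$.

### 2.1. Stochastic Dynamical System

Consider the system $x(t+1)=f(x(t),w(t))$, where $f:X\times W\to X$ is measurable and the noise terms $w(t)$ are i.i.d. Let $X_0\subseteq X$ be a nonempty initial set and $X_u\subseteq X$ a Borel unsafe set. The transition operator is
$$PB(x)=\mathbb E[B(f(x,w))].$$

**Assumption 1.** The set $X\subset\mathbb R^n$ is compact, and $P$ maps $C(X)$ into itself. The template $\mathcal T\subset C(X)$ is a linear space of finite dimension $m$ that contains the constants.

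The condition on $P$ holds whenever $f$ is continuous in $x$. Assumption 1 is in force throughout.

Supermartingale inequalities are imposed on a fixed nonempty compact set $Y$ with $X\setminus X_u\subseteq Y\subseteq X$. The definitions in [1] correspond to the closure of $X\setminus X_u$, and the sum-of-squares programs there correspond to $Y=X$.

### 2.2. Barrier Certificates

For $1<M\le\infty$, let
$$K_M=\{B\in\mathcal T:\ \mathbf 1_{X_u}\le B\le M\text{ on }X\}.$$
This set is convex, and it is compact when $M$ is finite.

**Definition 1 (Time-varying certificate).** A *certificate of height $M$* is a sequence $(B_t)_{t\in\mathbb N}$ in $K_M$ such that
$$PB_{t+1}\le B_t\quad\text{on }Y,\qquad t\in\mathbb N. \tag{1}$$
Its *level* is $\sup_{X_0}B_0$.

The process $B_t(x(t))$, stopped on entering $X_u$, is a nonnegative supermartingale. By Ville's inequality, a certificate of level $\gamma$ proves safety with probability at least $1-\gamma$ from every initial state.

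**Definition 2 (Periodic and quasi-periodic certificates).** A certificate is *$(\ell,k)$-periodic* if $B_{t+k}=B_t$ for all $t\ge\ell$. It is *quasi-periodic* if it agrees with a trigonometric sequence from some time on.

Let $\gamma_{\mathrm{tv}}(M)$ be the infimum of the levels of all certificates of height $M$. Let $\gamma_{\ell,k}(M)$ be the infimum over the $(\ell,k)$-periodic ones. It is nonincreasing in $\ell$, and we set
$$\gamma_k(M)=\lim_{\ell\to\infty}\gamma_{\ell,k}(M).$$
Finally, let $\gamma^H(M)$ be the infimum over finite sequences $B_0,\dots,B_H\in K_M$ that satisfy (1) for $t<H$. For finite $M$, compactness and a diagonal argument give
$$\gamma^H(M)\uparrow\gamma_{\mathrm{tv}}(M)\qquad\text{as }H\to\infty. \tag{2}$$

We now relate these notions to [1]. An IBC consists of $B_0,\dots,B_\ell\in K_\infty$ and constants $\alpha_i>0$ and $\gamma\le1$. It requires $B_0\le\gamma$ on $X_0$ and, on $Y$,
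$$PB_{i+1}\le\alpha_iB_i\quad(i<\ell),\qquad PB_\ell\le B_\ell.$$
With $a_i=\prod_{j<i}\alpha_j$ and $\ell\ge1$, the failure bound in [1] is $\gamma\sum_{i\le\ell}a_i$.

A $k$-BC (for which $\ell=0$) and either version of a $k$-IBC provide functions $B_0,\dots,B_{\ell+k-1}\in K_\infty$, possibly with repetitions, such that
$$P^kB_i\le B_i\quad\text{on }Y,\qquad \ell\le i<\ell+k. \tag{3}$$
The failure bounds for these certificates are derived in [1] by estimating the terms of
$$\beta=\sup_{X_0}\sum_{i<\ell+k}P^iB_i.$$

**Lemma 1 (One-step form).**

(a) An IBC yields an $(\ell,1)$-periodic certificate in $\mathcal T$ of level at most $\gamma\max_ia_i$. Conversely, an $(\ell,1)$-periodic certificate of level at most one is an IBC with all $\alpha_i=1$.

(b) Functions satisfying (3) yield an $(\ell,k)$-periodic certificate of level $\beta$ in the template $\sum_{j<\ell+k}P^j\mathcal T$.

*Proof.* For (a), multiply $B_i$ by $(\max_ja_j)/a_i\ge1$ and repeat the last function forever. The converse is immediate.

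For (b), extend $B_\ell,\dots,B_{\ell+k-1}$ periodically and put
$$V_t=\sum_{i=t}^{\max(t,\ell)+k-1}P^{i-t}B_i\ \ge B_t.$$
Then $V_t-PV_{t+1}$ equals $B_t$ for $t<\ell$ and $B_t-P^kB_t$ for $t\ge\ell$. Both are nonnegative on $Y$. ∎

If $f$ is affine in $x$ and $\mathcal T$ consists of the polynomials of degree at most $d$, then $P\mathcal T\subseteq\mathcal T$. In that case (b) does not change the template.

**Example 1.** Fix $z\in\mathbb C$ with $|z|=1$. On $X=\{(x,y)\in\mathbb C^2:|x|+|y|\le1\}$, consider
$$x'=z(x+wy),\qquad y'=0,$$
where $w=1$ with probability $0.9$ and $w=0$ otherwise. Take $X_0=\{(0,1)\}$, $X_u=\{(0,0)\}$, and the real affine functions as the template. Here $Y=X$. The certificate
$$B_t=1-\operatorname{Re}\big(z^{-t}(x+0.9y)\big)$$
has height $2$ and level $0.1$, which is the exact failure probability.

Now suppose that $z^k\ne1$, and consider an $(\ell,k)$-periodic certificate, where we may assume $\ell\ge1$. The inequality $B_\ell(z^kx,0)\le B_\ell(x,0)$ forces the affine function $B_\ell(\cdot,0)$ to be constant, and hence at least one. Thus $B_0\ge P^\ell B_\ell\ge1$. If $z$ is not a root of unity, no choice of $\ell$ and $k$ gives any guarantee.

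## 3. Quasi-Periodic Barrier Certificates

We show that, for bounded certificates, the phenomenon in Example 1 is the only obstruction to eventual periodicity.

### 3.1. Resonances

**Definition 3 (Resonance).** The *tight set* is
$$Z=\{x\in Y:\ PB(x)=B(x)\text{ for every }B\in\mathcal T\text{ with }PB\le B\text{ on }Y\}.$$
For $z\in\mathbb C$, let
$$\mathcal N_z=\{U\in\mathcal T+i\mathcal T:\ U=zPU\text{ on }Z\}.$$
A number $z$ with $|z|=1$ is a *resonance* if $\dim\mathcal N_z>\min_{z'\in\mathbb C}\dim\mathcal N_{z'}$.

We write $\Lambda$ for the set of resonances and $\langle\Lambda\rangle$ for the multiplicative group they generate. We write $k^*$ for the least common multiple of the orders of the roots of unity in $\Lambda$, with $k^*=1$ if there are none.

The space $\mathcal N_z$ is the kernel of a real matrix pencil with $m$ columns, whose minors have degree at most $m$ in $z$. Hence $|\Lambda|\le m$. Since $\Lambda$ is closed under conjugation, $\langle\Lambda\rangle$ has rank at most $m/2$.

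### 3.2. A Closing Lemma

We state the main lemma abstractly because Section 4 also applies it to a dual problem.

Let $E$ be a finite-dimensional real normed space, $\Sigma$ a nonempty compact metric space, and $A_0,A_1:E\to C(\Sigma)$ linear maps. The *defect* of a step from $u$ to $u'$ is the Lipschitz function
$$c(u,u')=\max\Big\{0,\ \max_\Sigma(A_1u'-A_0u)\Big\}.$$
The defect of a sequence is the sum of the defects of its steps. A sequence with defect zero is *exact*. Define $Z$, $\Lambda$, and $k^*$ as above, with $E,\Sigma,A_0u,A_1u$ in place of $\mathcal T,Y,B,PB$.

**Lemma 2 (Closing lemma).** Let $D\subset E$ be compact and convex. Let $u^1,u^2,\dots$ be finite sequences in $D$ whose lengths tend to infinity and whose defects are bounded. Then the closure of the set of their terms contains a point $p$ such that, for every $\varepsilon>0$, there exist:

(a) an exact trigonometric sequence $(q_t)_{t\in\mathbb Z}$ in $D$ with frequencies in $\langle\Lambda\rangle$;

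(b) a finite sequence from $p$ to $p$ that passes through $q_0$, stays within $\varepsilon$ of $D$, and has defect at most $\varepsilon$.

If every $u^n$ is $k$-periodic, then $q$ can be chosen $\gcd(k,k^*)$-periodic.

The proof switches slowly from a limit of the given sequences to an average of its shifts. A plain switch over $N$ steps has defect $O(1/N)$ per step, which is not small in total. We remove this error algebraically on $Z$ and absorb it by slack away from $Z$.

*Proof.* Write $\Delta u_t=A_0u_t-A_1u_{t+1}$ and $\mathcal H=A_0E+A_1E$. Let $\|h\|_Z$ be the supremum of $|h|$ on $Z$, taken to be zero if $Z$ is empty. Since $\mathcal H$ is finite-dimensional, there are points $s_1,\dots,s_r\in Z$ and a constant $C_0$ with
$$\|h\|_Z\le C_0\sum_i|h(s_i)|,\qquad h\in\mathcal H. \tag{4}$$

Let $\mathcal C=\{u:A_1u\le A_0u\}$, and let $\bar u$ be the sum of finitely many elements of $\mathcal C$ that span its linear hull. Then $g=(A_0-A_1)\bar u$ is nonnegative and vanishes exactly on $Z$.

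Define the pencil $\Pi(z)u=\big((A_0u-zA_1u)(s_i)\big)_{i\le r}$. If $\sigma$ denotes the shift $(\sigma u)_t=u_{t+1}$, then $(\Pi(\sigma)u)_t=(\Delta u_t(s_i))_{i\le r}$.

*Step 1: a limit that is tight on $Z$.* Let $u^n$ have $N_n$ steps, and let $\mu_n$ be the mean of its first $N_n$ terms. Telescoping gives
$$\frac1{N_n}\sum_{t<N_n}\Delta u^n_t=(A_0-A_1)\mu_n+O(1/N_n).$$
The defects are bounded, so the left side is at least $-O(1/N_n)$. Thus every limit point of $\mu_n$ belongs to $\mathcal C$, and the left side tends to zero at each $s_i$.

We also have $|\Delta u^n_t(s_i)|\le\Delta u^n_t(s_i)+2c(u^n_t,u^n_{t+1})$. Therefore the mean over $t$ of
$$c(u^n_t,u^n_{t+1})+\sum_i|\Delta u^n_t(s_i)|$$
tends to zero. For each $j$, some $u^n$ consequently contains a block of $2j+1$ consecutive steps on which these quantities sum to at most $1/j$.

Center these blocks at time zero and take a pointwise convergent subsequence. The limit is an exact sequence $(v_t)_{t\in\mathbb Z}$ in $D$ with $\Pi(\sigma)v=0$. Set $p=v_0$.

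*Step 2: an average that retains the resonances.* Let $\rho$ be the generic rank of $\Pi$. Its Smith normal form is
$$\Pi=L\begin{pmatrix}\operatorname{diag}(\pi_1,\dots,\pi_\rho)&0\\0&0\end{pmatrix}R.$$
Here $L$ and $R$ are real polynomial matrices with polynomial inverses, and the $\pi_i$ are nonzero polynomials. The resonances are exactly the roots of the $\pi_i$ on the unit circle. Let $R_1$ consist of the first $\rho$ rows of $R$, so that $\Pi=QR_1$ for a polynomial matrix $Q$.

The $i$th component of $y=R_1(\sigma)v$ is annihilated by $\pi_i(\sigma)$. A bounded two-sided solution of a scalar constant-coefficient recurrence is a linear combination of powers of its unimodular characteristic roots. Hence
$$y_t=\sum_{z\in\Lambda}z^t\hat y_z. \tag{5}$$

Fix $\delta\in(0,1)$. From now on, the constants in $O(\cdot)$ are independent of $\delta$, of $t$, and of the integer $N$ chosen below.

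Let $\omega=(z)_{z\in\Lambda}$, viewed as a point of a torus, and let $G$ be the closure of its powers, with Haar probability measure. By the Stone–Weierstrass theorem, there is a Laurent polynomial $\kappa$, nonnegative on $G$ and concentrated near the identity, such that
$$\int_G\kappa=1,\qquad\Big|\int_G\kappa(\zeta)\zeta_z\,d\zeta-1\Big|\le\delta\quad(z\in\Lambda).$$
Write $\kappa(\omega^s)=\sum_\lambda\kappa_\lambda\lambda^s$, a finite sum over $\lambda\in\langle\Lambda\rangle$. Choose $n_j\to\infty$ so that each average $n_j^{-1}\sum_{s=0}^{n_j-1}\lambda^sv_s$ converges, say to $c_\lambda$. Then
$$q_t:=\lim_j\frac1{n_j}\sum_{s=0}^{n_j-1}\kappa(\omega^s)v_{t+s}=\sum_\lambda\kappa_\lambda\lambda^{-t}c_\lambda$$
is trigonometric, with frequencies in $\langle\Lambda\rangle$.

The powers of $\omega$ are equidistributed in $G$, so the nonnegative weights in this average have sum tending to one. Thus $q$ is a pointwise limit of convex combinations of shifts of $v$. It follows that $q$ lies in $D$, is exact, and satisfies $\Pi(\sigma)q=0$. The averaging multiplies each $\hat y_z$ in (5) by $\int_G\kappa(\zeta)\zeta_z\,d\zeta$. For $d=q-v$, we obtain
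$$d_t=O(1),\qquad\Pi(\sigma)d=0,\qquad(R_1(\sigma)d)_t=O(\delta). \tag{6}$$

In the periodic case, $v$ and $y$ are $k$-periodic. Every $z$ with $\hat y_z\ne0$ then satisfies $z^k=z^{k^*}=1$, so $y$ has period $k'=\gcd(k,k^*)$. In this case take instead
$$q_t=\frac{k'}k\sum_{j=0}^{k/k'-1}v_{t+jk'}.$$
This sequence is $k'$-periodic and has all the properties above, with $R_1(\sigma)d=0$.

*Step 3: switching between $v$ and $q$.* Let $b=\deg R^{-1}$. For an integer $N\ge\max(b,1/\delta)$, set $T=N+2b$ and
$$\chi_t=\min\{1,\max\{0,(|t|-b)/N\}\}.$$
For any polynomial matrix $F(z)=\sum_jF_jz^j$ and any sequence $\xi$,
$$\big(F(\sigma)(\chi\xi)-\chi F(\sigma)\xi\big)_t=\sum_j(\chi_{t+j}-\chi_t)F_j\xi_{t+j}. \tag{7}$$
For fixed $F$, the right side is $O(\|\xi\|_\infty/N)$. Define
$$\tilde v=v+R^{-1}(\sigma)\big(\chi\,R(\sigma)d\big).$$
Applying (7) with $F=R^{-1}$ gives
$$\tilde v_t=(1-\chi_t)v_t+\chi_tq_t+e_t,\qquad e_t=O(1/N),$$
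where $e_t=0$ for $t=0$ and for $|t|\ge T$. In particular, $\tilde v_0=p$, $\tilde v_{\pm T}=q_{\pm T}$, and $\tilde v$ stays within $O(\delta)$ of $D$.

Next, apply (7) with $F=Q$ and use (6) to get
$$\Pi(\sigma)\tilde v=Q(\sigma)\big(\chi R_1(\sigma)d\big)=\chi\,\Pi(\sigma)d+O(\delta/N)=O(\delta/N). \tag{8}$$
A direct calculation gives
$$\Delta\tilde v_t=(1-\chi_t)\Delta v_t+\chi_t\Delta q_t+h_t,\qquad h_t=\Delta e_t-(\chi_{t+1}-\chi_t)A_1d_{t+1}.$$
The functions $\Delta v_t$ and $\Delta q_t$ are nonnegative and vanish on $Z$. By (4) and (8),
$$\Delta\tilde v_t\ge h_t,\qquad\|h_t\|=O(1/N),\qquad\|h_t\|_Z=O(\delta/N). \tag{9}$$

*Step 4: absorbing the error.* The unit ball of $\mathcal H$ is equicontinuous, and $g$ is bounded away from zero outside every neighborhood of $Z$. Hence there is $\tau>0$, depending on $\delta$ but not on $N$, such that
$$|h|\le\|h\|_Z+\|h\|(\delta+\tau g)\quad\text{on }\Sigma,\qquad h\in\mathcal H.$$
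By (9), $\Delta\tilde v_t\ge-C(\delta+\tau g)/N$ for a constant $C$ independent of $\delta$ and $N$.

Choose $N$ so that also $N\ge C\tau/\delta$. Adding $\delta\bar u$ to every term adds $\delta g$ to $\Delta\tilde v_t$, so each step of $\tilde v_t+\delta\bar u$ has defect at most $C\delta/N$. There are $2T\le6N$ steps between $-T$ and $T$, and their total defect is therefore $O(\delta)$.

Remove the added $\delta\bar u$ at the three times $-T,0,T$, at a further cost of $O(\delta)$. We now have a path from $q_{-T}$ through $p$ to $q_T$. Continue it along the exact sequence $q$. By recurrence, a later term lies within $\delta$ of $q_{-T}$, and replacing that term by $q_{-T}$ closes the path at cost $O(\delta)$.

Finally, start the closed path at $p$, shift $q$ so that $q_T$ becomes $q_0$, and take $\delta$ sufficiently small. ∎

### 3.3. Completeness within a Template

**Theorem 1 (Quasi-periodic certificates suffice).** Suppose Assumption 1 holds, and let $1<M<\infty$. For every certificate of height $M$ and level $\gamma$, and every $\varepsilon>0$, there is a quasi-periodic certificate in the same template, of height $M$ and level at most $\gamma+\varepsilon$, whose frequencies lie in $\langle\Lambda\rangle$.

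By (2), it is enough to have a certificate of height $M$ and level at most $\gamma$ for each finite horizon.

*Proof.* Let $(V_t)$ be the given certificate. Apply Lemma 2 to its initial segments, with
$$E=\mathcal T,\quad\Sigma=Y,\quad A_0B=B|_Y,\quad A_1B=(PB)|_Y,\quad D=K_M,$$
and with accuracy $\delta$.

Follow $(V_t)$ up to a term within $\delta$ of $p$, and replace that term by $p$. Then follow the path from $p$ to $q_0$, and continue along $q$ forever. The resulting sequence $\tilde V$ stays within $\delta$ of $K_M$, has defect $O(\delta)$, and satisfies $\tilde V_0\le\gamma+\delta$ on $X_0$. Only finitely many of its steps have nonzero defect. Put
$$\hat V_t=\tilde V_t+\delta+\sum_{s\ge t}c(\tilde V_s,\tilde V_{s+1}).$$
Since $P1=1$, this sequence satisfies (1). Moreover, $\mathbf 1_{X_u}\le\hat V_t\le M+\eta$ for some positive $\eta=O(\delta)$.

With $\theta=\eta/(M-1+\eta)$, the functions $B_t=(1-\theta)\hat V_t+\theta$ form a certificate of height $M$ and level at most $\gamma+O(\delta)$. Its tail is a shift of $(1-\theta)(q+\delta)+\theta$. Taking $\delta$ small completes the proof. ∎

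### 3.4. Comparing Interpolation and $k$-Induction

The next result needs no bound on the height.

**Theorem 2 (One period suffices).** Suppose Assumption 1 holds. For all $k\ge1$ and $1<M\le\infty$,
$$\gamma_k(M)=\gamma_{\gcd(k,k^*)}(M)\ge\gamma_{k^*}(M).$$

*Proof.* If $j$ divides $k$, then every $(\ell,j)$-periodic certificate is $(\ell,k)$-periodic. Hence it suffices to prove $\gamma_{\gcd(k,k^*)}(M)\le\gamma_k(M)$.

An $(\ell,k)$-periodic certificate has finitely many distinct terms, so we may assume $M<\infty$. Repeat the proof of Theorem 1, applying Lemma 2 to the initial segments of the periodic tail. The last assertion of the lemma makes the new tail $\gcd(k,k^*)$-periodic. ∎

The resonances can often be located without computing $Z$.

**Lemma 3 (Locating the resonances).**

(a) If $P\mathcal T\subseteq\mathcal T$, then every resonance is an eigenvalue of $P|_{\mathcal T}$.

(b) Suppose that some $B\in\mathcal T$ satisfies $PB\le B$ on $Y$, with equality only on periodic orbits that lie in $Y$, are followed almost surely, and have periods dividing $j$. Then every resonance satisfies $z^j=1$.

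*Proof.* In (a), $\mathcal N_z$ is the kernel of $I-zP$ followed by restriction to $Z$. Its dimension is minimal whenever $I-zP$ is invertible. If $z$ is a resonance, then $z^{-1}=\bar z$ is therefore an eigenvalue. So is $z$, because $P$ is real.

In (b), the values of $V-PV$ sum to zero along each such orbit, for every $V$. Hence $Z$ is a union of these orbits. Any $U\in\mathcal N_z$ then satisfies $U=z^jU$ on $Z$. If $z^j\ne1$, both $U$ and $PU$ vanish on $Z$. Thus $\mathcal N_z\subseteq\mathcal N_{z'}$ for every $z'$, and $z$ is not a resonance. ∎

**Corollary 1.** Suppose Assumption 1 holds.

(a) If all resonances are roots of unity and $1<M<\infty$, then
$$\gamma_{k^*}(M)=\gamma_{\mathrm{tv}}(M)=\lim_{H\to\infty}\gamma^H(M).$$
If $\Lambda\subseteq\{1\}$, then IBCs alone approach this value.

(b) Suppose $P\mathcal T\subseteq\mathcal T$ and no root of unity other than $1$ is an eigenvalue of $P|_{\mathcal T}$. For every $k$-BC or $k$-IBC in $\mathcal T$ with $\beta<1$ and every $\varepsilon>0$, there is an IBC in $\mathcal T$ with all $\alpha_i=1$ and level at most $\beta+\varepsilon$.

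*Proof.* In (a), the frequencies given by Theorem 1 are $k^*$th roots of unity, and (2) applies. In (b), Lemma 3 gives $k^*=1$. Now apply Lemma 1 and Theorem 2. ∎

For a nonlinear illustration, take $x'=x+x(1-x)w$ on $[0,1]$, with $w$ uniform on $[-1,1]$. The function $B=x(1-x)$ satisfies $B-PB=B^2/3$, which vanishes only at the two equilibria. By Lemma 3(b), IBCs approach the optimum of all bounded time-varying certificates in every fixed degree $d\ge2$.

## 4. Synthesizing Certificates with a Stopping Rule

We first describe trigonometric sequences in a form suitable for search. Such a sequence can be written as $q_t=F(\omega^t)$, where $\omega$ lies in a closed subgroup $G$ of a torus and $F$ is a Laurent polynomial that is real on $G$. Suppose a closed condition holds for
$$(F(\zeta),F(\omega\zeta))\qquad\text{for all }\zeta\in G. \tag{10}$$
Then it holds for all pairs $(q_t,q_{t+1})$. The converse is true when $G$ is the closure of the powers of $\omega$.

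The tail of a quasi-periodic certificate is thus a single supermartingale for the system augmented with the clock $\zeta'=\omega\zeta$. Once the clock, the prefix length, and the degree of $F$ are fixed, the search is convex.

**Assumption 2.** The sets $X,X_0,X_u,Y$, the elements $\phi_i$ of a basis of $\mathcal T$, and the functions $P\phi_i$ are semi-algebraic. They are given by formulas with rational coefficients.

The condition on the functions holds for polynomial templates and polynomial dynamics with rational coefficients and given rational noise moments. We use the Tarski–Seidenberg theorem, which states that first-order formulas over the real field admit effective quantifier elimination [15].

**Theorem 3 (Computable stopping rule).** Suppose Assumptions 1 and 2 hold. Then $k^*$ is computable. Given rational numbers $M>1$ and $\varepsilon>0$, one can also compute:

(a) the value $\gamma_{\mathrm{tv}}(M)$ within $\varepsilon$;

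(b) for any given $k$, a length $\ell$ with $\gamma_{\ell,k}(M)\le\gamma_k(M)+\varepsilon$.

For the length obtained with $k=k^*$, no eventually periodic certificate of height $M$ has level below $\gamma_{\ell,k^*}(M)-\varepsilon$.

*Proof.* The sets $Z$ and $\Lambda$ are first-order definable. Hence $\Lambda$ is a computable finite set of algebraic numbers, whose minimal polynomials determine $k^*$. Each $\gamma^H(M)$ and each $\gamma_{\ell,k}(M)$ is likewise a computable algebraic number. The last assertion will follow from (b) and Theorem 2.

Every closed subgroup of a torus is defined by finitely many monomial equations, so the groups $G$ in (10) can be enumerated. For a fixed group, degree, and prefix length, the existence of a quasi-periodic certificate with level below a given rational is a first-order sentence. By Theorem 1, we can therefore enumerate upper bounds converging to $\gamma_{\mathrm{tv}}(M)$. Equation (2) supplies converging lower bounds. This proves (a).

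For (b), it suffices to enumerate lower bounds converging to $\gamma_k(M)$, and to stop when some $\gamma_{\ell,k}(M)$ is within $\varepsilon$ of one of them. Example 1 shows that the bounds in (2) need not converge to this value. We use duality instead.

*The dual problem.* Let $\mathcal H=(\mathcal T+P\mathcal T)|_Y$. Let $\mathcal M\subset\mathcal H^*$ be the closed cone of functionals that are nonnegative on nonnegative functions. Each $\nu\in\mathcal M$ has norm $\nu(1)$.

Put $\mathcal U=K_M-1$. Let $\mathcal U_k$ be the set of functions $B_0-1$ arising from $(0,k)$-periodic certificates of height $M$. Both sets are compact and convex and contain zero. For $\ell\ge1$,
$$\gamma_{\ell,k}(M)-1=\min_u\ \sup_{\nu\in\mathcal M^\ell}\Big[\sup_{X_0}u_0+\sum_{t<\ell}\nu_t(Pu_{t+1}-u_t)\Big],$$
where $u$ ranges over $\mathcal U^\ell\times\mathcal U_k$.

The bracket is continuous, convex in $u$, and affine in $\nu$. Both domains are convex and the first is compact, so the minimax theorem [14] permits exchanging the two operations. This gives
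$$1-\gamma_{\ell,k}(M)=\inf_{\nu\in\mathcal M^\ell}J(\nu),\qquad J(\nu)=a(\nu_0)+\sum_{t=0}^{\ell-2}c^*(\nu_t,\nu_{t+1})+b(\nu_{\ell-1}), \tag{11}$$
where
$$\begin{aligned}
a(\nu)&=\max_{u\in\mathcal U}\Big[\nu(u)-\sup_{X_0}u\Big],\\
c^*(\nu,\nu')&=\max_{u\in\mathcal U}\,[\nu'(u)-\nu(Pu)],\\
b(\nu)&=\max_{u\in\mathcal U_k}\,[-\nu(Pu)].
\end{aligned}$$
These functions are nonnegative, Lipschitz, and first-order definable.

For rational $\theta$, define a *$\theta$-witness* to consist of:

- a trigonometric sequence $q$ in $\mathcal M$ with $c^*(q_t,q_{t+1})=0$ for all $t$;
- a finite sequence $\nu$ in $\mathcal M$ that contains $q_0$ and satisfies $J(\nu)<1-\theta$.

Using (10), we can enumerate the rationals that have a witness. It remains to show that their supremum is $\gamma_k(M)$.

*A witness implies $\theta\le\gamma_k(M)$.* Replace the term $q_0$ of $\nu$ by $q_0,q_1,\dots,q_{n-1},q_0$. This increases $J$ by $c^*(q_{n-1},q_0)$. By recurrence, the increase is arbitrarily small for suitable arbitrarily large $n$. Equation (11) then gives $\gamma_{\ell,k}(M)>\theta$ for arbitrarily large $\ell$.

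*Every rational $\theta<\gamma_k(M)$ has a witness.* Fix $J_0$ with $1-\gamma_k(M)<J_0<1-\theta$. By (11), for every $\ell\ge1$ there is $\nu^\ell\in\mathcal M^\ell$ with $J(\nu^\ell)\le J_0$. Testing $a$ and $c^*$ with the constant $u=M-1$ and telescoping gives
$$(M-1)\big(\nu^\ell_t(1)-1\big)\le J_0.$$
All these sequences therefore lie in one compact convex set $D\subset\mathcal M$.

Apply Lemma 2 with $E=\mathcal H^*$. Take $\Sigma$ to be the disjoint union of $\mathcal U$ and $\{h\in\mathcal H:0\le h\le1\}$, and set
$$(A_0\nu)(u)=\nu(Pu),\quad(A_1\nu)(u)=\nu(u),\qquad(A_0\nu)(h)=\nu(h),\quad(A_1\nu)(h)=0.$$
The dual formula for the distance to a closed convex cone gives $\max_{0\le h\le1}[-\nu(h)]=\operatorname{dist}(\nu,\mathcal M)$. The defect of a step is therefore
$$\max\{c^*(\nu,\nu'),\ \operatorname{dist}(\nu,\mathcal M)\}.$$
In particular, each $\nu^\ell$ has defect at most $J_0$.

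The lemma supplies a point $p$, an exact trigonometric sequence $q$ in $\mathcal M$, and a closed path through $p$ and $q_0$ of arbitrarily small defect. Move each term of this path to a nearest point of $\mathcal M$. This fixes $p$ and $q_0$, and the total displacement is at most the defect. Since $c^*$ is Lipschitz, its sum along the new path is still arbitrarily small.

Finally, choose a term of some $\nu^\ell$ sufficiently close to $p$, and replace it by this closed path. The resulting sequence has $J<1-\theta$ and, together with $q$, is a witness. ∎

Theorem 3 concerns the exact certificate inequalities. It gives no running-time bound and does not account for the additional conservatism of fixed-degree sum-of-squares multipliers.

## 5. Case Studies

The following examples show that the results are sharp even without noise. We write $\mathbb D$ for the closed complex unit disc.

### 5.1. Independent Rotations

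On $X=\mathbb D^r$, let $x_j'=z_jx_j$, where the $z_j$ are multiplicatively independent and have modulus one. Take $X_0=\{(1,\dots,1)\}$, $X_u=\{x:x_1\cdots x_r=0\}$, and the affine template. Then $Y=X$ and $m=2r+1$. The certificate
$$B_t=\sum_j\big(1-\operatorname{Re}(z_j^{-t}x_j)\big)$$
has level zero.

Consider any quasi-periodic certificate of level below one, and write its tail as $a_t+\sum_j\operatorname{Re}(b_{j,t}x_j)$. By (1) at the origin, $a_t$ is nonincreasing. Being recurrent, it is constant. The difference of the two sides of (1) is then linear and has one sign on $X$, so it vanishes. Thus $b_{j,t+1}=z_j^{-1}b_{j,t}$.

No $b_{j,t}$ is zero. Otherwise the corresponding function would be independent of $x_j$, and hence at least one everywhere, including on the trajectory from $X_0$. Every $z_j^{-1}$ therefore occurs as a frequency, and the rank bound $\lfloor m/2\rfloor$ is attained.

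### 5.2. 4D System

Quasi-periodicity can save an arbitrarily large degree in a fixed dimension. Fix $d\ge2$ and a unimodular $z$ that is not a root of unity. On $\mathbb D^2$, take
$$f(x_1,x_2)=(zx_1,z^dx_2),\qquad X_0=\{(1,1)\},\qquad X_u=\{(1,-1)\}.$$
The function $2-\cos\varphi+\cos d\varphi$ has a positive minimum. For large $C$, the affine functions
$$B_t=C\big(2-\operatorname{Re}(z^{-t}x_1)-\operatorname{Re}(z^{-dt}x_2)\big)$$
therefore form a quasi-periodic certificate of level zero.

In contrast, consider an $(\ell,k)$-periodic certificate of degree at most $d$. It satisfies $B_\ell\circ f^k\le B_\ell$, with equality because $f$ preserves volume. Each monomial $x_1^a\bar x_1^bx_2^c\bar x_2^e$ of $B_\ell$ thus has $a-b+d(c-e)=0$. The degree bound forces $c=e$ and $a=b$. Hence $B_\ell$ depends only on $|x_1|$ and $|x_2|$, and
$$B_0(1,1)\ge B_\ell(f^\ell(1,1))=B_\ell(1,-1)\ge1.$$
By Lemma 1, no IBC of degree at most $d$ gives a guarantee, and every $k$-BC or $k$-IBC of that degree has $\beta\ge1$.

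### 5.3. Certificates of Unbounded Height

Theorem 1 fails for $M=\infty$. Take $x'=x/2$ on $[0,1]$, with $X_0=\{1\}$, $X_u=\{0\}$, and the quadratic template. The certificate $B_t=(1-2^tx)^2$ has level zero. A quasi-periodic certificate is bounded and hence equicontinuous, so it satisfies
$$B_0(1)\ge B_t(2^{-t})\ge1-o(1).$$

Parts (a) and (b) of Theorem 3 also fail for $M=\infty$.

**Proposition 1.** For continuous piecewise-affine systems satisfying Assumptions 1 and 2, with the quadratic template, no algorithm distinguishes the case $\gamma_1(\infty)=0$ from the case $\gamma_{\mathrm{tv}}(\infty)=1$.

*Proof.* We reduce from the halting problem for two-counter machines, which is undecidable [18]. Number the control states $0,\dots,N$, with $0$ the absorbing halting state. Encode a configuration with control state $s$ and counters $i,j$ as $(s,2^{-i},2^{-j})$.

A machine step is affine on each set $\{s\}\times I\times J$, where $I$ and $J$ are each $[0,\frac12]$ or $\{1\}$. Interpolating on a triangulation of the grid $\{0,\dots,N\}\times\{0,\frac12,1\}^2$ extends the step to a continuous rational piecewise-affine self-map of $[0,N]\times[0,1]^2$.

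Add coordinates $h,y\in[0,1]$ with
$$h'=\min(h,s),\qquad y'=\min(1,2y).$$
Let $X_u=\{h=y=1\}$ and $Y=X$. The single initial state $x(0)$ consists of the initial configuration, $h=1$, and $y=0$.

Suppose the machine halts. Then $h=0$ at some time $\ell\ge1$. Let $L\ge1$ be a Lipschitz constant of the system in the Euclidean norm, and put
$$B_t(x)=L^{2(\ell-t)}\|x-x(t)\|^2\quad(t<\ell),\qquad B_t(x)=h^2\quad(t\ge\ell).$$
Condition (1) follows from the Lipschitz bound, $h^2\le\|x-x(\ell)\|^2$, and $h'\le h$. Each function is at least one on $X_u$, because $y=0$ along the trajectory. Hence $\gamma_1(\infty)=0$.

Suppose the machine does not halt. Changing the initial value of $y$ to any positive number produces a trajectory that reaches $X_u$. Every certificate has $B_0\ge1$ at these states and, by continuity, at $x(0)$. Hence $\gamma_{\mathrm{tv}}(\infty)=1$. ∎

## 6. Conclusion

On a compact state set and within a finite-dimensional template, every bounded time-varying safety certificate has a finitely described substitute with arbitrarily small loss. Interpolation provides its prefix. The tail may be taken constant when there is no resonance other than $1$, periodic when all resonances are roots of unity, and quasi-periodic in general. For rational semi-algebraic data and bounded height, the same structure in the dual problem determines when the search can stop. Two questions remain open here: how fast $\gamma_{\ell,k^*}(M)$ converges, and whether Proposition 1 holds for polynomial dynamics.
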